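# Recovering Nearly Single-Crossing Preferences From Approval Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approval ballots reveal only part of the voters' rankings. Whether they could have come from single-crossing rankings can be decided in polynomial time, but one stray ballot can make the answer negative. Constantinescu and Wattenhofer asked how to recover preferences that are *nearly* single-crossing. We answer this question for voter deletion and for candidate deletion. Given $n$ ballots over $m$ candidates, in time $O(n^3m+165^kn^6)$ we either discard at most $k$ voters and recover single-crossing rankings for the others, or report that this is impossible. We also approximate the least number of discarded voters within a factor of 165 in polynomial time. Both results hold with positive integer weights, and for deleting candidates instead of voters, with $n$ and $m$ exchanged. The two problems are NP-hard, and under the Exponential Time Hypothesis neither can be solved in time $2^{o(k)}(n+m)^{O(1)}$.

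## 1 Introduction

A collection of rankings is *single-crossing* if the voters can be lined up so that, along the line, the preference between any two candidates changes at most once. Such a line describes a political spectrum, and it makes several hard voting rules tractable. In an approval election, however, each voter reports only a top segment of their ranking, as an unordered set. The ballots are *possibly single-crossing* (PSC) if some single-crossing rankings could have produced them. Answering a question of Elkind and Lackner [10], Constantinescu and Wattenhofer [6] gave a polynomial-time algorithm that computes such rankings whenever they exist.

That algorithm requires every ballot to fit. If a few voters ignore the spectrum, or a few candidates draw support from all over it, the election is rejected and the spectrum stays hidden. Recovering nearly single-crossing preferences is left as an open problem in [6]. Trying all sets of $k$ outliers takes time $n^{k+O(1)}m$. The usual way to do better is to branch on a small forbidden subelection, but minimal non-PSC elections can be arbitrarily large [6].

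**Our Contribution.** We extend the main theorem of [6] to elections with outliers (Theorem 14). In time $O(n^3m+165^kn^6)$ we find at most $k$ voters whose deletion leaves a PSC election, together with single-crossing rankings for the rest, or report that no such voters exist. The theorem of [6] is the case $k=0$, and the running time stays polynomial for $k=O(\log n)$. Without any bound on $k$, we give a polynomial-time 165-approximation. Both algorithms allow positive integer weights, and both apply when candidates are deleted instead of voters. We have not optimized the constants.

Appendix A shows that both guarantees have the right form. The Exponential Time Hypothesis (ETH) rules out a subexponential dependence on $k$, and there is no approximation scheme unless P = NP.

**Related Work.** For full rankings, Bredereck et al. [3] show that reaching the single-crossing domain is polynomial by voter deletion and NP-hard by candidate deletion. Jaeckle et al. [14] study other distances. Elkind and Lackner [9] give approximation and parameterized algorithms for domains with finitely many forbidden configurations, which PSC is not.

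For approval ballots, voter deletion to the smaller possibly single-peaked domain amounts to deleting rows to obtain the consecutive ones property. Narayanaswamy and Subashini [16] solve this in single-exponential time using the interval deletion algorithm of Cao and Marx [5]. Our overall plan also comes from [5]: choose an innermost long obstruction, move a separator along it, and conclude that a bounded set meets some optimal solution. Related algorithms appear in [2, 4].

In graph theory, PSC elections are known as cocomparability bigraphs (see the proof of Lemma 1). Hell et al. [12] characterize them and recognize them in polynomial time. We use colors and knotting graphs as in Gallai's theory of transitive orientations [11], and a version of the asteroidal triples of Lekkerkerker and Boland [15]. We know of no earlier fixed-parameter or constant-factor algorithm for deletion to PSC.

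**Technical Overview.** An election is PSC exactly when an auxiliary graph, the knotting graph, is bipartite. Its odd cycles can be long, so we cannot branch on all their voters. We show that there is always an obstruction consisting of boundedly many voters and at most three *corridors*. A corridor is a long, thin set of voters that is attached to the rest of the election only at its two ends. Every solution deletes one of the boundedly many voters or cuts a corridor.

If a corridor is itself PSC and its ends survive, then it does not matter where it is cut, so a minimum cut will do. If its middle is not PSC, we find a new obstruction with smaller corridors. This yields at most 165 voters that meet some optimal solution. Branching on them gives the exact algorithm, and the local ratio method [1] gives the approximation.

## 2 Preliminaries

Let $V=[n]$ be the voters and $C=[m]$ the candidates. Voter $v$ approves the set $A_v\subseteq C$. A set $W\subseteq V$ is PSC if its ballots are. Subsets of PSC sets are PSC. A *deletion set* is a set $S$ such that $V\setminus S$ is PSC.

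For voters $x,x',y$, we write $xx'|y$, and call this a *constraint*, if there are candidates
$$a\in (A_x\cap A_{x'})\setminus A_y,\qquad b\in A_y\setminus(A_x\cup A_{x'}).$$
We say that $(a,b)$ *witnesses* the constraint. We allow $x=x'$. An *axis* of $W$ is a linear order of $W$ in which $y$ never lies between $x$ and $x'$ when $xx'|y$. The *transpose* of an election exchanges the roles of voters and candidates. The next lemma is essentially known [8, 12], and we prove it in Appendix B.

**Lemma 1.** *A set of voters is PSC if and only if it has an axis. Given an axis, suitable rankings can be computed in time $O(nm)$. An election is PSC if and only if its transpose is.*

In a graph, a vertex *touches* a set if it belongs to the set or has a neighbor in it. The length of a path is its number of edges.

We write $x\subseteq y$ for $A_x\subseteq A_y$. Two voters are *comparable* if $x\subseteq y$ or $y\subseteq x$. Otherwise we write $x\parallel y$. Let $H$ be the graph on $V$ joining incomparable voters. From now on, a *pair* means an edge of $H$. Transitivity of inclusion gives the following fact, which also holds with $\supseteq$ in place of $\subseteq$.

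> (S) Let $X$ be connected in $H$, with all its members comparable with $v$. If $x\subseteq v$ for one $x\in X$, then $x\subseteq v$ for all $x\in X$.

For each voter $y$, let $N_y$ be the graph on $\{x: x\parallel y\}$ with an edge $xx'$ whenever $xx'|y$. Each of its vertices has a loop, since $xx|y$ just says that $x\parallel y$. All these graphs are computed once, in time $O(n^3m)$, and the time bounds before Theorem 14 assume that they are available.

## 3 Orienting Incomparable Pairs, the Knotting Graph

This section collects the local rules that constraints obey. The first is a form of a lemma of [6], where it is proved with the help of a computer. It has a short direct proof.

**Lemma 2.** *If a vertex $z$ of $N_y$ does not touch a vertex set $X$ of $N_y$, then $N_y[X]$ is a subgraph of $N_z$.*

*Proof.* Let $(a,b)$ witness $xx'|y$, where $x,x'\in X$ may be equal. We show that $xx'|z$. If $z$ approved $a$ but not $b$, it would touch $X$. If $z$ approves $b$ but not $a$, then $(a,b)$ is a witness.

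If $z$ approves neither, take $c\in A_z\setminus A_y$. As $(c,b)$ witnesses neither $zx|y$ nor $zx'|y$, we have $c\notin A_x\cup A_{x'}$, and $(a,c)$ is a witness.

If $z$ approves both, take $c\in A_y\setminus A_z$. As $(a,c)$ witnesses neither $zx|y$ nor $zx'|y$, we have $c\in A_x\cap A_{x'}$, and $(c,b)$ is a witness. ∎

In particular, comparable vertices of $N_y$ are adjacent. We also often use the contrapositive: if $xx'|y$ and $z\parallel y$ but $xx'|z$ fails, then $z$ touches $\{x,x'\}$ in $N_y$.

A voter $z$ *splits* a pair $\{v,v'\}$ if $zv'|v$ or $zv|v'$. For $X\subseteq V$, let $X^+$ consist of $X$ and all voters that split a pair in $X$. Let $\Delta(v,v')$ be the symmetric difference of $A_v$ and $A_{v'}$.

**Lemma 3.** *Let $\{v,v'\}$ be a pair.*

*(a) A voter does not split it if and only if they approve all or none of $\Delta(v,v')$.*

*(b) If neither $z$ nor $w$ splits it, then every constraint among $v,z,w$ remains true when $v$ is replaced by $v'$. In particular, $z\parallel v$ if and only if $z\parallel v'$.*

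*Proof.* A voter splits the pair exactly when they approve just one of $a,b$ for some $a\in A_v\setminus A_{v'}$ and $b\in A_{v'}\setminus A_v$. Both differences are nonempty, so (a) follows. For (b), replace each witnessing candidate that lies in one of the two differences by a candidate from the other. By (a), this does not change the opinions of $z$ and $w$. ∎

An *orientation* of $W\subseteq V$ directs every pair in $W$. It is *valid* if, for every constraint $xx'|y$ in $W$, the pairs $\{x,y\}$ and $\{x',y\}$ both point towards $y$ or both point away from $y$. Declaring these two pairs equivalent generates an equivalence relation, whose classes are the *colors* of $W$.

Two valid orientations agree on all of a color or on none of it, and reversing a color preserves validity. The *span* of a color is the union of its pairs. These pairs form a connected graph, and a voter of $W$ that splits one of them lies in the span.

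Part (a) of the next lemma is a form of a theorem of Hell et al. [12], and part (b) is the analogue of a theorem of Gallai [11]. Both are proved in Appendix B.

**Lemma 4.** *(a) A set $W$ is PSC if and only if it has a valid orientation. This can be tested, and an axis found, in time $O(n^3)$.*

*(b) At most one color of $W$ has span $W$.*

The *knotting graph* of $W$ has a node $(v,K)$ for each $v\in W$ and each component $K$ of $N_v[W]$, the restriction of $N_v$ to voters of $W$. Nodes $(v,K)$ and $(v',K')$ are adjacent if $v'\in K$ and $v\in K'$. A valid orientation makes each node a source or a sink, and conversely. So $W$ is PSC if and only if its knotting graph is bipartite.

A triangle in the knotting graph corresponds to an *asteroidal triple* (AT) of $W$: three voters, any two of which are joined by a path in $N_v[W]$, where $v$ is the third.

## 4 Moving a Cut, the Corridors

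We now define the sets of voters along which deletions can be moved freely.

A *corridor of length $L$* consists of a set $R\subseteq V$, a graph $\Gamma$ on $R$, a path $p_0,\dots,p_L$ in $\Gamma$, and *heights* $h:R\to\mathbb Z$, subject to three conditions. Here and below, $X[a,b]$ denotes the voters of $X$ with height in $[a,b]$.

- **(C1)** Heights of adjacent voters differ by at most one, $h(p_i)=i$, and every voter of $R$ touches the path.
- **(C2)** Either $\Gamma=H[R]$, or $\Gamma=N_y[R]$ for a voter $y$ that is incomparable with all of $R$ and splits no pair in $R$. The corridor is called *nested* in the first case and *flat* in the second.
- **(C3)** No voter outside $R$ splits a pair in $R[2,L-2]$.

Distinct nonadjacent voters are comparable in a nested corridor and incomparable in a flat one. A set $W$ *crosses* the corridor if $\Gamma[W\cap R]$ contains a path from $p_0$ to $p_L$.

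**Lemma 5.** *Let $\{v,v'\}$ be a pair in $R$, and let $z\in R$. If $z$ splits the pair, then it touches the pair in $\Gamma$. Otherwise it is adjacent in $\Gamma$ to both or neither of $v,v'$.*

*Proof.* Suppose $zv'|v$. Then $z\parallel v$, which settles the nested case. In the flat case, $y$ splits neither $\{v,z\}$ nor $\{v,v'\}$, so $zv'|y$ by Lemma 2. The second statement follows from Lemma 3(b). ∎

Together with (C3), this gives
$$R[a,b]^+\subseteq R[a-1,b+1]\qquad\text{for }2\le a\le b\le L-2. \tag{1}$$
It follows that the voters touching a subpath $p_a,\dots,p_b$ again form a corridor, after shifting heights, because they include $R[a+1,b-1]$. We call this *trimming*.

The key property of corridors is that extending a dead end creates no obstruction.

**Lemma 6.** *Consider a corridor of length $L\ge16$ with $R$ PSC, and let $W\subseteq V$. Let $B\subseteq W\cap R[-1,L-3]$ contain $p_0,\dots,p_7$, and suppose that no edge of $\Gamma$ joins $B$ to $(W\cap R)\setminus B$. Put $D=B[6,L-3]\setminus\{p_6,p_7\}$. If $W\setminus D$ is PSC, then so is $W$.*

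*Proof.* Put $T=B\setminus D$ and $q=p_4$. Every voter of $T$ touches $p_0,\dots,p_7$, so $\Gamma[T]$ is connected. Lemma 5 and (C3) give:

> (†) No voter of $W\setminus B$ splits a pair in $B[2,L-3]$.

*Step 1: matching two orientations.* Take valid orientations $\varphi$ of $W\setminus D$ and $\psi_0$ of $R$. By Lemma 4(b), after possibly reversing $\psi_0$, they agree on any color of $T$ with span $T$. Let $\psi$ be the restriction of $\psi_0$ to $B$.

Consider a color of $T$ on which they disagree, with span $M\ne T$. Some $z\in T\setminus M$ has a neighbor in $M$. It splits no pair of the color, so by Lemma 5 it is adjacent to all of $M$. Hence the heights in $M$ differ by at most two.

If these heights are all at least 2, then by (†) the color is also a color of $W\setminus D$, and we reverse it in $\varphi$. Otherwise they are all at most 3. Then no voter of $D$ splits a pair of the color, so it is a color of $B$, and we reverse it in $\psi$.

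Afterwards, $\varphi$ and $\psi$ are valid and agree on $T$. Moreover, $\psi$ agrees with $\psi_0$ on every pair that has a member of height at least 4.

*Step 2: the view from outside.* Let $U=T[3,7]\cup\{p_2\}$ and $z\in W\setminus B$. We claim that $z$ is comparable with all of $U$, or else $U$ is connected in $N_z$.

The graph $\Gamma[U]$ is connected, and each of its vertices and edges is untouched by $p_2$ or by $p_7$. Hence $H[U]$ is connected for both kinds of corridor. By (†) and Lemma 3(b), $z$ is comparable with all of $U$ or with none of it. Assume the latter.

In the nested case, each voter of $U$ is comparable with $p_2$ or $p_7$, and these two are comparable. The claim follows because comparable vertices of $N_z$ are adjacent. In the flat case, take an edge $tt'$ of $\Gamma[U]$ and a voter $p\in\{p_2,p_7\}$ not touching it. Lemma 2 gives $tt'|p$. By (†), $z$ does not touch $\{t,t'\}$ in $N_p$, so Lemma 2 gives $tt'|z$. This proves the claim.

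*Step 3: replacing a voter of $D$ by $q$.* Let $E=(W\setminus B)\cup B[-1,2]$. We claim that, for $d\in D$ and $z,w\in E$, every constraint among $d,z,w$ remains true when $d$ is replaced by $q$. Note that $\Gamma$ has a path $\Pi$ from $d$ to $q$ inside $R[4,L-2]$, and that no voter of $E\cap R$ touches $\{d,q\}$.

In the flat case, $\{d,q\}$ is a pair that no voter of $E$ splits, so Lemma 3(b) applies.

In the nested case, if $z,w\notin R$, apply (C3) and Lemma 3(b) along $\Pi$. Otherwise, say $w\in R$, so that $w$ is comparable with $d$ and $q$. A constraint involving $d$ then requires $z\parallel d$. This forces $z\notin R$, and hence $z\parallel q$ by the argument just given. The only possible constraint on all three voters is $dw|z$. It implies $w\parallel z$, and then $qw|z$ holds because $q$ and $w$ are comparable.

*Step 4: gluing.* Let $\theta$ equal $\varphi$ on $W\setminus D$ and $\psi$ on $B$. The remaining pairs are $\{d,z\}$ with $d\in D$ and $z\in W\setminus B$. Here $q\parallel z$ by Step 3, and we direct $\{d,z\}$ like $\{q,z\}$.

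In fact, $\theta$ directs every pair $\{d,w\}$ with $d\in D$ and $w\in E$ like $\{q,w\}$. Indeed, if $w\in B[-1,2]$, then the corridor is flat and $\Pi$ lies in $N_w$ by Lemma 2. So this follows from the validity of $\psi_0$.

To see that $\theta$ is valid, it suffices to check constraints on three distinct voters $d\in D$, $z\in W\setminus B$ and $w\in W$. If $w\in E$, replacing $d$ by $q$ gives a constraint in $W\setminus D$ with the same directions, and $\varphi$ respects it.

Otherwise $w\in D\cup U$. By (†), the constraint must be $dw|z$. Both $\{d,z\}$ and $\{w,z\}$ are directed like $\{q,z\}$, by definition or by Step 2. Thus $\theta$ is valid, and $W$ is PSC by Lemma 4. ∎

For $L\ge16$, the *ends* of a corridor are the sixteen voters $p_0,\dots,p_7,p_{L-7},\dots,p_L$. A *cut* is a subset of $R$ that avoids the ends and meets every path of $\Gamma$ from $p_0$ to $p_L$. Cuts are nonempty, and $R[8,8]$ is one.

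**Proposition 7.** *Let the voters have positive weights. Consider a corridor of length $L\ge16$ with $R$ PSC, and let $Y$ be a cut of minimum weight. If a PSC set $W$ contains the ends and does not cross the corridor, then some PSC set of at least the same weight is disjoint from $Y$.*

*Proof.* Let $D_0$ be $R[6,L-6]$ without the ends. After any cut is removed, every remaining voter of height at most 6 lies in the component of $p_0$. Each voter of an inclusion-minimal cut has a neighbor in the component of $p_L$, and so has height at least 6. By symmetry, all minimal cuts lie in $D_0$.

This applies to $Y$, and to a minimal cut $Y_0\subseteq R\setminus W$. Hence $W'=(W\cup D_0)\setminus Y$ weighs at least as much as $W$.

Let $B'$ consist of the voters of $W'$ in the component of $p_L$ in $\Gamma-Y$, and let $B=(W'\cap R)\setminus B'$. No edge of $\Gamma$ joins $B$ to $B'$. Heights are at most $L-7$ in $B$ and at least 7 in $B'$.

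Start from the PSC set $W'\setminus D_0\subseteq W$. By Lemma 6, adding $B\cap D_0$ keeps it PSC. By Lemma 6 for the reversed corridor, we can then add $B'\cap D_0$. So $W'$ is PSC. ∎

## 5 Obstructions Run Through Corridors

A *trap* is a set $Z$ of at most 90 voters together with at most three corridors, such that no PSC set contains $Z$ and crosses all the corridors. If there are no corridors, this says that $Z$ is not PSC.

In this section we turn any non-PSC set $O$ into a trap whose corridors lie in $O^{++}$. This control over their location will let us pass to ever smaller corridors, until Proposition 7 applies.

### 5.1 Asteroidal Triples, the Flat Corridors

**Lemma 8.** *If $O$ has an AT, then a trap with all corridors inside $O^+$ can be found in time $O(n^4)$.*

*Proof.* Call a path *short* if its length is at most 14, and *admissible* if it is short or lies in $O$. Its *cost* is the larger of 14 and its length. Among all ATs of $V$ with three admissible paths, choose one of least total cost. This only requires the distances in the graphs $N_v$ and $N_v[O]$.

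Put the voters of each short path into $Z$. If all three paths are short, we are done. So assume that no AT has three short paths. For each of the remaining paths we construct at most one corridor.

Let $P=p_0,\dots,p_\ell$ be such a path, so that $\ell>14$ and $P\subseteq O$. Let $y$ be the third voter of the AT. By minimality, $P$ is an induced path of $N_y$. Adjacency and touching refer to $N_y$ unless another graph is named. Let $R_0$ be the set of voters touching $P$.

**Claim 1.** *If $w\in R_0$ touches neither the first three nor the last three voters of $P$, then all neighbors of $w$ lie in $R_0$.*

Suppose that $u\notin R_0$ is a neighbor of $w$. Let $p_i$ and $p_j$ be the first and last neighbors of $w$ on $P$. By Lemma 2, the voters $p_{i-2},u,p_{j+2}$ form an AT with the paths
$$p_{i-2},\dots,p_{j+2};\qquad u,w,p_i,p_{i-1},p_{i-2};\qquad u,w,p_j,p_{j+1},p_{j+2}.$$
This AT is cheaper than the chosen one, which proves Claim 1.

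For vertices $u,v$ of $N_y$, a *link* $u\to v$ is a path from $y$ to $v$ in $N_u$. We write $u\to_d v$ if there is a link of length at most $d$. The other two paths of our AT are links $p_0\to p_\ell$ and $p_\ell\to p_0$. Conversely, links $p_i\to p_j$ and $p_j\to p_i$ make $p_i,y,p_j$ an AT. We use two rules.

- *Extension.* Suppose $u\to_d v$, and $u$ does not touch some path of length $e$ from $v$ to $v'$. Then $u\to_{d+e}v'$, by Lemma 2.
- *Transfer.* Let $\Lambda$ be a link $u\to v$, and let $w$ be a vertex of $N_y$ not touching $\{u,v\}$. Then either $\Lambda$ is a link $w\to v$, or there is a link $u\to w$ that has length at most 2 or is a proper initial segment of $\Lambda$ followed by $w$.

To prove the second rule, note that $w\parallel u$. If $w$ does not touch $\Lambda$ in $N_u$, use Lemma 2. If it touches $\Lambda-v$ there, take an initial segment. In the remaining case $wv|u$ holds and $wv|y$ fails, so $y$ touches $\{w,v\}$ in $N_u$, and $u\to_2w$.

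In particular, for $d\ge2$, transfer turns $u\to_dv$ into $w\to_dv$ or $u\to_dw$.

**Claim 2.** *There are no $a,b\in[2,\ell-2]$ with $|a-b|\ge2$ and $p_a\to_3p_b$.*

Take a counterexample with $|a-b|$ least, say with $a<b$. Then $b-a\le3$, since otherwise transfer to $p_{a+2}$ gives a smaller one.

The indices $i\le a-2$ form the left side, and the indices $i\ge b+2$ form the right side. Call such an index *hit* if $p_a\to_3p_i$, and *free* otherwise. For a free index, transfer gives $p_i\to_3p_b$, and extension then gives $p_i\to_6p_a$.

If a free index $i$ is next to a hit one, then also $p_a\to_4p_i$, and $p_a,y,p_i$ is a cheaper AT. So each side is entirely hit or entirely free.

If both sides are hit, then $p_{a-2}$ and $p_{b+2}$ are joined through $y$ in $N_{p_a}$. Together with two subpaths of $P$, this makes $p_{a-2},p_a,p_{b+2}$ an AT with short paths. If both sides are free, extension gives $p_{a-2}\to_5p_{b+2}$ and $p_{b+2}\to_8p_{a-2}$. This is again an AT with short paths.

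Otherwise $\{0,\ell\}=\{e,f\}$ with $e$ hit and $f$ free. Transfer the original link $p_e\to p_f$ to $p_a\in O$. We get an admissible link $p_a\to p_f$ or $p_e\to p_a$ of no greater cost. Combined with $p_f\to_6p_a$ or $p_a\to_3p_e$, respectively, it gives a cheaper AT. This proves Claim 2.

Now let $Q=q_0,\dots,q_\lambda$ be a shortest path from $p_0$ to $p_\ell$ in $N_y[R_0]$. Let the height $h$ be the distance from $p_0$ in that graph. If $\lambda<30$, put all of $Q$ into $Z$ and construct no corridor. Otherwise put its first 15 and last 15 voters into $Z$, and let $R$ consist of the voters of $R_0$ touching $q_{15},\dots,q_{\lambda-15}$. Their heights lie in $[14,\lambda-14]$.

**Claim 3.** *There are no $v,v'\in R$ with $v\to_2v'$.*

Suppose there are. For $3\le t\le\lambda-3$, choose $\pi_t\in P$ touching $q_t$. Its height is within one of $t$, so its index on $P$ lies in $[2,\ell-2]$.

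If $t$ differs by at least 4 from both $h(v)$ and $h(v')$, transfer gives $\pi_t\to_2v'$ or $v\to_2\pi_t$. The former extends to $\pi_t\to_3p$ for a voter $p\in P$ touching $v'$, contradicting Claim 2. So $v\to_2\pi_t$.

The condition on $h(v')$ excludes only seven values of $t$. We can therefore choose such indices $t\in[h(v)-11,h(v)-4]$ and $t'\in[h(v)+4,h(v)+11]$. Then $\pi_t$ and $\pi_{t'}$ are within distance 4 in $N_v$. Following $Q$ leads from $v$ to $\pi_{t'}$ in at most 14 steps, at heights at least $h(v)-1$. This path is untouched by $\pi_t$, so it lies in $N_{\pi_t}$. The same holds with $t$ and $t'$ exchanged. So $\pi_t,v,\pi_{t'}$ is an AT with short paths, which proves Claim 3.

We now check that $R$, with the graph $N_y[R]$ and the path $q_{15},\dots,q_{\lambda-15}$, is a flat corridor after shifting heights. Condition (C1) is clear, and (C2) follows from Claim 3.

For (C3), let $zv'|v$ with $v,v'\in R$ of heights in $[17,\lambda-17]$. By Claim 3, $y$ does not touch $\{z,v'\}$ in $N_v$, so $zv'|y$. By Claim 1, $z\in R_0$, and its height lies in $[16,\lambda-16]$. If $z$ did not touch $Q$, the construction of Claim 1, applied to $Q$, $v'$ and $z$, would give an AT with paths of length at most 6. So $z$ touches $Q$, and hence $z\in R$.

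Next, each $v\in R\setminus P$ has a neighbor $p\in P$, and $p_0$ touches neither of them. Thus $vp|p_0$, so $v$ splits $\{p,p_0\}$. This shows that $R\subseteq O^+$.

Each of the three paths contributes at most 30 voters to $Z$. A set that contains $Z$ and crosses all the corridors still has the chosen AT, so it is not PSC. ∎

### 5.2 Longer Odd Cycles, the Nested Corridors

Suppose now that $O$ is not PSC and has no AT. Let $(v_i,K_i)$, for $i\in\mathbb Z_\ell$, be a shortest odd cycle of its knotting graph. This cycle is induced, has $\ell\ge5$, and can be found in time $O(n^4)$.

In Lemmas 9 and 10, all graphs $N_v$ are restricted to $O$. Call $i$ a *hub* if $v_j\in K_i$ for all $j\ne i$. Any two hubs are adjacent nodes, so they are consecutive on the cycle.

**Lemma 9.** *If $i$ and $j$ are not consecutive and $v_i\parallel v_j$, then $i$ or $j$ is a hub.*

*Proof.* Write $i\rhd j$ if $v_i\parallel v_j$ and $v_i\notin K_j$. Since the cycle is induced, it suffices to show that $i\rhd j$ makes $i$ a hub. By Lemma 2, $i\rhd j$ implies that $K_j$, which contains $v_{j-1}$ and $v_{j+1}$, is connected in $N_{v_i}$.

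A *run* of $i$ is a maximal nonempty interval $s+1,\dots,t-1$ of indices $j$ with $i\rhd j$, where $i+1\le s<t\le i+\ell-1$. All of $v_s,\dots,v_t$ are vertices of $N_{v_i}$, and those whose indices have equal parity lie in one component. By maximality, $v_i\in K_s\cap K_t$. Also, $s$ and $t$ are distinct and not consecutive, so they are not both hubs.

The *type* of the run is the number of the two parity classes that lie in $K_i$. If $v_s$ or $v_t$ lies in $K_i$, then its node is adjacent to node $i$, so $s=i+1$ or $t=i+\ell-1$, respectively. Hence a run of type 2 makes $i$ a hub. We exclude the other types.

Suppose the type is 1, with the other class in a component $K\ne K_i$ of $N_{v_i}$. For $j\in[s,t]$, Lemma 2 shows that whichever of $K,K_i$ does not contain $v_j$ is connected in $N_{v_j}$. That set contains $v_{j-1}$ or $v_{j+1}$, so it lies in $K_j$. Thus any two indices in $[s,t]$ of opposite parity are adjacent nodes, which forces $t=s+2$.

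Now $v_s,v_t\in K$, since otherwise $\ell=4$. Hence $t\rhd i$, and $K_t$ contains both $v_i$ and $v_{i+1}$. The run of $t$ through $i$ therefore has type 2, so $t$ is a hub. Likewise $s$ is a hub, a contradiction. So no run has type 1.

Suppose the type is 0. Then $t\rhd i$ and $v_i\in K_t$, so the run of $t$ through $i$ does not have type 0. It must have type 2, and $t$ is a hub. Likewise $s$ is a hub, again a contradiction. ∎

**Lemma 10.** *One can find in $O$ an induced path $w_1,\dots,w_r$ of $H$ with $r\ge3$, and a set $J$ of at most 8 voters, with the following properties.*

*(a) $J$ contains $w_1,w_2,w_{r-1},w_r$, and voters $u,u'$ (possibly equal) that are incomparable with every $w_i$.*

*(b) $u$ is joined to $w_2$ in $N_{w_1}[J]$, and $u'$ is joined to $w_{r-1}$ in $N_{w_r}[J]$.*

*(c) The pairs $\{w_1,w_2\}$ and $\{w_{r-1},w_r\}$ have the same color in $J$. Any valid orientation of $J$ agrees with any valid orientation of $\{w_1,\dots,w_r\}$ on exactly one of these two pairs.*

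*Proof.* The voters at non-hubs are distinct. Indeed, by Lemma 9 two equal ones would be two steps apart, and then their nodes would coincide. An incomparability graph has no induced cycle of length at least 5 [11], so a hub exists.

Let $w_1,\dots,w_r$ be the voters at the non-hubs, in order. They form an induced path of $H$. Let $x$ be the hub voter before $w_1$, and let $x'$ be the hub voter after $w_r$. Either there are two hubs and $r=\ell-2$, or there is one hub, $x=x'$ and $r=\ell-1$. Write $K(w_i)$ for the component in the node of $w_i$.

Since the cycle is induced, $x\notin K(w_i)$ for $2\le i\le r-1$, and also for $i=r$ if there are two hubs. For these $i$, Lemma 2 shows that the component of $x$ in $N_{w_i}$ is connected in $N_{w_j}$ whenever $|i-j|=1$. So this component is one and the same set $X$ for all these $i$, and $X$ is connected in every $N_{w_j}$. In particular, $X$ contains no $w_j$.

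Follow a path from $x$ to $w_2$ in $N_{w_1}$ until it leaves $X$, along an edge $uc$ with $u\in X$. As $uc|w_2$ fails, $w_2$ touches $\{u,c\}$ in $N_{w_1}$. So $\Lambda=\{u,c,w_2\}$ is connected in $N_{w_1}$. Symmetrically, $x'$ gives a set $X'$, a voter $u'\in X'$, and a set $\Lambda'=\{u',c',w_{r-1}\}$ connected in $N_{w_r}$. Put $J=\Lambda\cup\Lambda'\cup\{w_1,w_r\}$. Then (a) and (b) hold.

*Two hubs.* Here $X'$ is a component of $N_{w_1}$ other than $K(w_1)\supseteq\Lambda$, so $\Lambda$ is connected in $N_{u'}$. The voter $w_r$ touches $\Lambda$ in $N_{u'}$. Otherwise $\Lambda$ would be connected in $N_{w_r}$, giving $w_2\in X$. Thus $w_r$ is joined to $u$ in $N_{u'}[J]$. Symmetrically, $w_1$ is joined to $u'$ in $N_u[J]$. Consider the closed walk $u,w_1,\dots,w_r,u',u$.

*One hub.* Here $X=X'$ and $r\ge4$. Suppose that $u'$ does not touch $\Lambda$ in $N_{w_1}$, and that $u$ does not touch $\Lambda'$ in $N_{w_r}$. Then $\Lambda$ is connected in $N_{u'}$, and $\Lambda'$ is connected in $N_u$. The $w_i$ are also connected in $N_u$, since nonconsecutive ones are comparable. As $X$ is connected in $N_{w_2}$, the voters $u,u',w_2$ form an AT of $O$, a contradiction.

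By symmetry, we may thus assume that $u'$ touches $\Lambda$ in $N_{w_1}$, and use $u'$ in both roles. Since $w_1$ and $w_r$ are comparable, $w_1w_r|u'$ holds. Consider the closed walk $u',w_1,\dots,w_r,u'$.

In both cases the closed walk has odd length $\ell$. On its part from $\{w_{r-1},w_r\}$ through $u'$ to $\{w_1,w_2\}$, consecutive pairs have the same color in $J$, and a valid orientation of $J$ directs them alternately forwards and backwards. A valid orientation of $\{w_1,\dots,w_r\}$ alternates along the path, because $w_{i-1}w_{i+1}|w_i$. If the two orientations agreed on both shared pairs or on neither, we would get an alternating closed walk of odd length. This is impossible, which proves (c). ∎

Let $I$ be the set of all $v\in V$ such that $w_i\subseteq v\subseteq w_j$ for some $i,j$. The voters $u$ and $u'$ are incomparable with all of $I$. Moreover, $w_i\subseteq v\in I$ implies $vw_i|u$. Hence
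$$u\notin I\qquad\text{and}\qquad I\subseteq O^+. \tag{2}$$

**Lemma 11.** *If $I$ is PSC, then a trap with all corridors inside $I$ can be found in time $O(n^4)$.*

*Proof.* By (S), after possibly reversing the path, $w_i\subseteq w_j$ whenever $j\ge i+2$. So each voter of $I$ contains $w_1$ or $w_2$, and is contained in $w_{r-1}$ or $w_r$. In particular, a voter of $I$ comparable with $w_1$ contains $w_1$, and one comparable with $w_r$ is contained in $w_r$.

Let $q_0,\dots,q_\lambda$ be a shortest path from $w_1$ to $w_r$ in $H[I]$, so that $\lambda\ge2$. Every voter of $I$ touches this path. Otherwise, by (S), it would both contain and be contained in every $q_i$. Let the height $h$ be the distance from $w_1$ in $H[I]$. Applying (S) to a shortest path from $w_1$ to $v'$ gives
$$h(v)\ge h(v')+2\ \Longrightarrow\ v'\subseteq v. \tag{3}$$

Put $e_i=\{q_i,q_{i+1}\}$. *Mark* the indices $0$ and $\lambda-1$, and for these put $J_i=J\cup e_i$. Also mark each $i\in[3,\lambda-4]$ for which some $z\notin I$ splits $e_i$, and put $J_i=J\cup e_i\cup\{z\}$ for one such $z$. If some $J_i$ is not PSC, it is a trap by itself. So assume that all of them are PSC.

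**Claim.** *For each marked $i$, the pair $e_i$ has the color of $\{w_1,w_2\}$ in $J_i$.*

As $q_1\parallel w_1$, we have $w_2\subseteq q_1$, and so $q_1w_2|w_1$. Symmetrically, $q_{\lambda-1}w_{r-1}|w_r$. With Lemma 10(c), this settles $i=0$ and $i=\lambda-1$.

Otherwise write $e_i=\{v,v'\}$ with $zv'|v$, and let $\sim$ denote equality of colors in $J_i$. By (3), both $v$ and $v'$ contain $w_1,w_2$ and are contained in $w_{r-1},w_r$. Since $z\parallel v$ and $z\notin I$, we have $z\parallel w_1$ or $z\parallel w_r$. By symmetry, assume $z\parallel w_1$. Because comparable voters are adjacent,
$$e_i\sim\{z,v\}\sim\{z,w_1\},\qquad \{u,v\}\sim\{u,v'\}\sim\{u,w_1\}\sim\{w_1,w_2\},$$
where the last step uses Lemma 10(b).

Take a path from $u$ to $w_2$ in $N_{w_1}[J]$. If $z$ touches it in $N_{w_1}$, then $\{z,w_1\}\sim\{w_1,w_2\}$, and we are done. Otherwise the path lies in $N_z$, so $\{z,v\}\sim\{z,w_2\}\sim\{z,u\}$. By Lemma 2, either $zv'|u$ or $u$ touches $\{z,v'\}$ in $N_v$. The former gives $\{z,u\}\sim\{u,v'\}$, and the latter gives $e_i\sim\{u,v\}$. This proves the claim.

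Fix a valid orientation $\psi$ of $I$. Consider the valid orientations of $J_i$ that agree with $\psi$ on $\{w_1,w_2\}$. By the claim, they all agree with $\psi$ on $e_i$, or they all disagree. Call $i$ *positive* or *negative* accordingly. The two constraints at the start of the claim's proof, together with Lemma 10(c), show that $0$ is positive and $\lambda-1$ is negative.

Choose marked indices $i<j$ of opposite signs with no marked index between them. Any valid orientation of a set containing $J_i\cup J_j$ agrees with $\psi$ on exactly one of $e_i,e_j$. On the other hand, consecutive edges of an induced path of $H$ are tied by a constraint. Therefore:

> No PSC set contains both $J_i\cup J_j$ and an induced path of $H[I]$ that starts with $e_i$ and ends with $e_j$.

If $j-i\le4$, then $J_i\cup J_j\cup\{q_i,\dots,q_{j+1}\}$ is a trap without corridors. Otherwise let $Z=J_i\cup J_j\cup\{q_{i+2},q_{j-1}\}$, and let $R$ consist of the voters of $I$ touching $q_{i+3},\dots,q_{j-2}$ in $H$.

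To see that $R$ is a nested corridor after shifting heights, only (C3) needs proof. Let $z$ split a pair $\{v,v'\}$ in $R$ with heights in $[i+5,j-4]$. If $z\in I$, then its height lies in $[i+4,j-3]$, so $z\in R$.

Suppose that $z\notin I$. The indices $t\in[i+3,j-3]$ are unmarked, so $z$ approves all or none of each set $\Delta(q_t,q_{t+1})$ in this range. Consecutive such sets intersect, because $q_{t-1}q_{t+1}|q_t$. So $z$ approves all or none of their union. By (3), both $v$ and $v'$ contain $q_{i+3}$ and are contained in $q_{j-2}$, so this union contains $\Delta(v,v')$. This contradicts Lemma 3(a).

Finally, a set that contains $Z$ and crosses $R$ contains a path of $H[I]$ from $q_{i+1}$ to $q_j$ whose inner voters have heights in $[i+2,j-1]$. A shortest such path is induced, and it stays induced when $q_i$ and $q_{j+1}$ are added. So the set is not PSC. ∎

### 5.3 Only 165 Voters Matter, the Main Result

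We first combine the two constructions.

**Corollary 12.** *Given a non-PSC set $O$, a trap with all corridors inside $O^{++}$ can be found in time $O(n^5)$.*

*Proof.* If $O$ has an AT, use Lemma 8. Otherwise construct $I\subseteq O^+$. If $I$ is PSC, use Lemma 11. If not, repeat with $I$ in place of $O$.

The set $I$ contains every voter that lies between two of its members under inclusion. So each new set $I$ is contained in the previous one, and strictly so by (2). There are at most $n$ rounds, and all sets $I$ lie in $O^+$. The final corridors therefore lie in $O^{++}$. ∎

**Theorem 13.** *Suppose that $V$ is not PSC and that the voters have positive weights. In time $O(n^6)$ one can find a set $Z^*$ of at most 165 voters that meets some deletion set of minimum weight.*

*Proof.* Apply Corollary 12 to $V$. Call a corridor *long* if $L\ge24$. While the trap has a long corridor for which $R[3,L-3]$ is not PSC, apply Corollary 12 to that set and replace the whole trap by the new one. By (1), all new corridors lie in $R[1,L-1]\subsetneq R$. So this happens at most $n$ times.

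Start with $Z^*=Z$. For each corridor that is not long, add its path, which has at most 24 voters. For each long corridor, add $p_0,\dots,p_{11}$ and $p_{L-11},\dots,p_L$, and trim the corridor to $p_4,\dots,p_{L-4}$. The trimmed corridor is PSC, has length at least 16, and has its ends in $Z^*$. Compute a minimum-weight cut $Y$ of it by maximum flow, and add one voter of $Y$ to $Z^*$. In total, $|Z^*|\le90+3\cdot25=165$.

Let $W$ be a PSC set of maximum weight. If $Z^*\not\subseteq W$, we are done. Otherwise $W$ fails to cross some corridor of the trap. This corridor is long, and $W$ does not cross its trimmed version either. Proposition 7 gives a PSC set of maximum weight that is disjoint from $Y$. Its complement meets $Z^*$. ∎

Our main result follows.

**Theorem 14.** *Consider $n$ approval ballots over $m$ candidates, with positive integer weights on the voters.*

*(a) Given $k$, in time $O(n^3m+165^kn^6)$ one can find a deletion set of weight at most $k$, or report that none exists.*

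*(b) In time $O(n^3m+n^7)$ one can find a deletion set of at most 165 times the minimum weight.*

*Both algorithms also output single-crossing rankings that induce the remaining ballots. The same holds, with $n$ and $m$ exchanged, when weighted candidates are deleted instead of voters. Arithmetic operations on weights count as single steps.*

*Proof.* (a) If $V$ is PSC, return the empty set. Otherwise compute $Z^*$ by Theorem 13. For each $v\in Z^*$ of weight at most $k$, delete $v$, subtract its weight from $k$, and recurse. If a solution exists, then some branch succeeds. The search tree has depth at most $k$, and each node has at most 165 children.

(b) While the remaining voters are not PSC, compute $Z^*$ for the current weights. Subtract the least weight $\varepsilon$ in $Z^*$ from every member of $Z^*$, and delete the voters whose weight becomes zero. There are at most $n$ rounds.

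By Theorem 13, each round lowers the optimum by at least $\varepsilon$. So the values $\varepsilon$ sum to at most the original optimum. The original weight of the deleted voters is at most the total weight subtracted, which is at most 165 times that sum.

Lemmas 4 and 1 then give the rankings. By Lemma 1, candidate deletion is voter deletion in the transpose. ∎

## 6 Conclusions and Future Work

We showed that single-crossing rankings can be recovered from approval ballots despite outlying voters, or despite outlying candidates. The exact problems are solvable in single-exponential time, and their optima can be approximated within a constant. Both facts come from the same structure: although obstructions can be large, one can always find an obstruction that is bounded apart from corridors, where a minimum cut is the best choice.

Our constants are large, and it would be useful to bring them closer to those known for interval graphs [4, 5]. Our arguments do not cover deleting voters and candidates simultaneously, or correcting individual approvals, since these operations can change the constraints inside a corridor. Whether the deletion problems have polynomial kernels also remains open.

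## References

1. R. Bar-Yehuda, S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics* 25, 1985.
2. Ł. Bożyk, J. Derbisz, T. Krawczyk, J. Novotná, K. Okrasa. Vertex deletion into bipartite permutation graphs. arXiv:2010.11440.
3. R. Bredereck, J. Chen, G. J. Woeginger. Are there any nicely structured preference profiles nearby? *Mathematical Social Sciences* 79, 2016.
4. Y. Cao. Linear recognition of almost interval graphs. *SODA*, 2016.
5. Y. Cao, D. Marx. Interval deletion is fixed-parameter tractable. *ACM Transactions on Algorithms* 11, 2015.
6. A. Constantinescu, R. Wattenhofer. Recovering single-crossing preferences from approval ballots. arXiv:2310.03736.
7. I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics* 162, 2005.
8. E. Elkind, P. Faliszewski, M. Lackner, S. Obraztsova. The complexity of recognizing incomplete single-crossing preferences. *AAAI*, 2015.
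9. E. Elkind, M. Lackner. On detecting nearly structured preference profiles. *AAAI*, 2014.
10. E. Elkind, M. Lackner. Structure in dichotomous preferences. *IJCAI*, 2015.
11. T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 1967.
12. P. Hell, J. Huang, J. C.-H. Lin, R. M. McConnell. Comparability and cocomparability bigraphs. arXiv:1902.00213.
13. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
14. F. Jaeckle, D. Peters, E. Elkind. On recognising nearly single-crossing preferences. *AAAI*, 2018.
15. C. G. Lekkerkerker, J. C. Boland. Representation of a finite graph by a set of intervals on the real line. *Fundamenta Mathematicae* 51, 1962.
16. N. S. Narayanaswamy, R. Subashini. $d$-COS-R is FPT via interval deletion. arXiv:1303.1643.

## A Lower Bounds

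For full rankings, voter deletion is polynomial [3]. For approval ballots, it is at least as hard as vertex cover.

**Theorem 15.** *Even with unit weights, voter deletion and candidate deletion to PSC are NP-hard to approximate within a factor of 1.36. Assuming ETH, neither can be solved in time $2^{o(k)}(n+m)^{O(1)}$.*

*Proof.* Given a graph $G$, form $G'$ by attaching two new leaves to each vertex. The voters are the vertices of $G'$, and the candidates are its vertices and edges. Each voter approves their own vertex and its incident edges.

For distinct $x,x',y$, the constraint $xx'|y$ holds exactly when $xx'$ is an edge. So an axis is an order in which adjacent voters are consecutive. Hence $W$ is PSC exactly when $G'[W]$ is a disjoint union of paths.

Deleting a vertex cover of $G$ leaves such a graph. Conversely, given a deletion set, replace each deleted new leaf by its neighbor. The result covers $G$, since an uncovered edge would have left a vertex of degree at least 3. So the optimum equals the vertex cover number of $G$.

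Both bounds are known for vertex cover [7, 13]. They carry over to candidate deletion by transposition. ∎

## B Proofs Omitted From the Main Body

### B.1 Proof of Lemma 1

The voter order of single-crossing rankings is clearly an axis. Conversely, let $1,\dots,n$ be an axis. Sort the candidates lexicographically into an order $\succ_0$, so that $a\succ_0b$ if the first voter who distinguishes them approves $a$. Break ties arbitrarily. Since we have an axis, the following holds.

> (∗) There are no voters $i<j$ and candidates $a\succ_0b$ such that $i$ approves $b$ but not $a$, while $j$ approves $a$ but not $b$.

Obtain $\succ_i$ from $\succ_{i-1}$ by moving $A_i$ to the top, keeping the order within $A_i$ and within its complement. By (∗), any two candidates swap at most once, so these rankings are single-crossing. With radix sort, the construction takes time $O(nm)$.

Finally, whenever two orders satisfy (∗), the voter order is an axis. Condition (∗) is symmetric in voters and candidates, which proves the statement about the transpose. It is also the condition that defines cocomparability bigraphs in [12]. ∎

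### B.2 Proof of Lemma 4

(a) An axis induces a valid orientation. For the converse we use the tie-breaking rule of [6]. Take a valid orientation. For each color whose sets of tails and heads are disjoint, reverse it if necessary so that its least tail is smaller than its least head.

Suppose that there is a directed triangle $a\to b\to c\to a$. We claim that, for each arc $s\to t$ of the color of $ab$, there is an arc $c\to s$ of the color of $ca$ and an arc $t\to c$ of the color of $bc$.

Assume this for $s\to t$, and let $ss'|t$. Both $s$ and $s'$ point to $t$, whereas $t$ points to $c$. So $c$ does not touch $\{s,s'\}$ in $N_t$. Lemma 2 gives $ss'|c$, and the claim passes to $s'\to t$. A change of head is symmetric, so the claim follows by induction.

Thus the color of $ab$ has disjoint tails and heads, and the same is true for $bc$ and $ca$. Applying the claim to all three shows that the heads of each color are exactly the tails of the next. The least tails then increase strictly around the triangle, which is impossible.

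Now if $a\to b\to c$, then $a$ and $c$ are nonadjacent in $N_b$, so $a\parallel c$, and hence $a\to c$. The orientation is therefore transitive, and any linear extension of it is an axis. Building and two-coloring the knotting graph, and adjusting the colors, takes time $O(n^3)$.

(b) Suppose that distinct colors $\mathcal A$ and $\mathcal B$ both have span $W$. Take $\{v,a\}\in\mathcal A$ and $\{v,b\}\in\mathcal B$. Then $a$ and $b$ are nonadjacent in $N_v$, so $a\parallel b$. By symmetry, assume that $\{a,b\}\notin\mathcal A$.

We claim that $b$ forms a pair outside $\mathcal A$ with both members of every pair in $\mathcal A$. This holds for $\{v,a\}$. Suppose that it holds for $\{s,t\}\in\mathcal A$, and let $ss'|t$. Then $b$ does not touch $\{s,s'\}$ in $N_t$, so $ss'|b$ by Lemma 2. Hence $\{b,s'\}$ has the color of $\{b,s\}$, and the claim passes to $\{s',t\}$.

Since $b$ lies in the span of $\mathcal A$, we get $b\parallel b$, a contradiction. ∎
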